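# A Short Proof of Generalization Bounds for Adversarially Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit robust learning against an adversary who may replace each test input by one of $k$ corruptions, where the learner plays a mixture of hypotheses from a class of VC dimension $d$. The main theorem of Attias, Kontorovich and Mansour states that the robust risks of all mixtures converge uniformly, with sample complexity $O\big(\frac1{\epsilon^2}(kd\log^{3/2+\alpha}(kd)+\log\frac1\delta)\big)$ for every $\alpha>0$.

We give an elementary proof of the stronger bound $O\big(\frac1{\epsilon^2}(kd+\log\frac1\delta)\big)$. It consists of two short lemmas, and assumes only the basic Rademacher generalization bound, Massart's finite class lemma and the Sauer–Shelah lemma. The same proof covers multiclass classification, and the method also gives a sharper bound for regression.

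## 1 Introduction

We study uniform convergence in the robust learning model of Feige, Mansour and Schapire [7]. A learner is trained on clean examples and chooses a mixture of hypotheses. At test time, the mixture is charged its largest loss over $k$ possible corruptions of the input.

The robust loss is thus built from two operations, a convex hull followed by a maximum. Each is easy to handle alone. Convex hulls preserve Rademacher complexity, and maxima of binary functions are controlled by counting patterns. The difficulty is in their composition: mixtures have infinitely many patterns, and the maximum prevents us from discarding the convex hull.

Our proof uses the fact that *the same mixture* faces all $k$ corruptions. We show that a maximum of $k$ numbers, multiplied by one random sign, may be replaced by the sum of these numbers with $k$ independent signs. The resulting expression is linear in the mixture, so the convex hull disappears. What remains is a single class of VC dimension at most $d$ on $nk$ points. Its Rademacher sum is $O(\sqrt{dnk})$, and dividing by the sample size $n$ gives the theorem.

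### 1.1 Prior Work: Attias, Kontorovich and Mansour

The proof of [3, Theorem 5.1] first enlarges the loss class, by allowing a different mixture for each of the $k$ corruptions. It then applies the $\ell_\infty$ contraction theorem of Foster and Rakhlin [8]. That theorem rests on Dudley's entropy integral, a comparison of fat-shattering dimension with Rademacher complexity, and the deep $\ell_\infty$ covering estimate of Rudelson and Vershynin [16]. The proof ends with the classical Rademacher bound for VC classes. A second argument in [3] gives a weaker bound through the fat-shattering dimension of convex hulls and the disambiguation of partial classes.

Of these ingredients we keep only the classical VC bound, and we prove it in full. Avoiding the enlargement is what makes this possible. The enlarged base class can have VC dimension $kd$ on the $nk$ corrupted points, and our argument applied to it would give only $k^2d/\epsilon^2$.

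The calculation in [3] arrives at a deviation of order $\sqrt{kd/n}\,\log^{3/2+\alpha}n$. Solving for $n$ directly leaves a factor $\log^{3+2\alpha}(kd/\epsilon)$, which exceeds the one in their statement. Our deviation bound has no $\log n$, and it implies the theorem as stated.

### 1.2 Main Results

**Notation.** Here $d$ is the VC dimension of $\mathcal H$ for binary labels, and its graph dimension for multiclass labels. The table lists sample sizes that suffice for uniform convergence over all mixtures.

| Labels | Sample complexity | Reference |
|---|---|---|
| Binary, finite $\mathcal H$ | $O\big(\frac1{\epsilon^4}\log\frac{\lvert\mathcal H\rvert}{\delta}\big)$ | [7] |
| Binary or multiclass | $O\big(\frac1{\epsilon^2}(kd\log^{3/2+\alpha}(kd)+\log\frac1\delta)\big)$ | [3, Theorems 5.1 and 5.4] |
| Binary or multiclass | $O\big(\frac1{\epsilon^2}(kd+\log\frac1\delta)\big)$ | Theorems 4.1 and 4.4 |

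For regression, Theorem 5.1 below removes the logarithmic factors in $n$ from [3, Theorem 6.1]. We do not claim that the dependence on $k$ is optimal.

### 1.3 Other Related Work

The closest result to our Lemma 4.2 is the vector contraction inequality of Maurer [10], found independently by Cortes, Kuznetsov, Mohri and Yang [4], who use it to remove a maximum over labels. It implies our lemma up to a factor $\sqrt2$, and its proof goes through Khintchine's inequality. Like Maurer, we follow Meir and Zhang [11] in replacing one sign at a time. For a maximum, we observe that each replacement needs only a look at the sign of the maximizing coordinate. This removes both Khintchine's inequality and the constant.

Lemma 4.3 is classical. Its proof below merges two ideas of Dudley, chaining [5] and separation by random coordinates [6], into one recursion.

Passing to the $nk$ corrupted points is familiar from the zero-one robust loss ([15] and [3, Lemma 1.1]) and from multi-instance learning [17]. Maxima of independently chosen functions are studied further in [2], and recent work on optimal uniform convergence rates includes [1]. For the zero-one robust loss, Montasser [14] and Hanneke and Shaeiri [9] give improper learners whose sample complexity is linear in $d$ and independent of $k$. Those guarantees concern the output of particular algorithms, while the theorem considered here controls all mixtures at once.

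## 2 Model

Let $D$ be a distribution on $\mathcal X\times\mathcal Y$; this includes the deterministic labels of [3]. Each input $x$ has a nonempty set $\rho(x)\subseteq\mathcal Z$ of at most $k$ corruptions. Fix a nonempty class $\mathcal H\subseteq\mathcal Y^{\mathcal Z}$ and a loss $\ell$ with values in $[0,1]$. For classification, $\ell(y',y)=\mathbb I[y'\ne y]$.

A mixture $\tilde h\in\Delta(\mathcal H)$ is a finitely supported distribution on $\mathcal H$. Its robust loss is
$$
g_{\tilde h}(x,y)=\max_{z\in\rho(x)}\ \mathbb E_{h\sim\tilde h}\,\ell(h(z),y).
$$
Given an i.i.d. sample $(x_1,y_1),\dots,(x_n,y_n)$ from $D$, put
$$
\operatorname{Risk}(\tilde h)=\mathbb E_{(x,y)\sim D}\,g_{\tilde h}(x,y),
\qquad
\widehat{\operatorname{Risk}}(\tilde h)=\frac1n\sum_{i=1}^n g_{\tilde h}(x_i,y_i).
$$
We make the usual measurability assumptions. All logarithms are natural.

## 3 Definitions and Notation

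For a set of matrices $A\subseteq\mathbb R^{n\times k}$, let $\operatorname{conv}(A)$ be its convex hull, and let
$$
\max(A)=\Big\{\big(\max_j a_{1j},\dots,\max_j a_{nj}\big):a\in A\Big\}\subseteq\mathbb R^n
$$
be its set of vectors of row maxima.

Given a sample $S$, list $\rho(x_i)$ as $z_{i1},\dots,z_{ik}$, with repetitions if necessary. Each hypothesis has an $n\times k$ matrix of losses, and we write
$$
A_S=\Big\{\big(\ell(h(z_{ij}),y_i)\big)_{i\le n,\,j\le k}:h\in\mathcal H\Big\}.
$$
By definition, the vectors $(g_{\tilde h}(x_i,y_i))_{i\le n}$, for $\tilde h\in\Delta(\mathcal H)$, form exactly the set $\max(\operatorname{conv}(A_S))$.

### 3.1 Combinatorial Dimensions and Capacity Measures

**Rademacher complexity.** For a nonempty bounded $A\subseteq\mathbb R^m$, we use the unnormalized quantity
$$
R(A)=\mathbb E\sup_{a\in A}\langle\sigma,a\rangle ,
$$
where $\sigma$ is uniform on $\{-1,1\}^m$. A matrix receives one independent sign per entry. Linearity of $\langle\sigma,\cdot\rangle$ gives $R(\operatorname{conv}(A))=R(A)$. It also gives $R(A)\le R(B)+R(V)$ whenever $A\subseteq B+V$.

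**VC dimension.** A class of binary functions shatters a set if it realizes every binary pattern on it. Its VC dimension is the largest size of a shattered set. We view vectors as functions of their coordinates.

**Graph dimension.** The graph dimension $d_G(\mathcal H)$ is the largest number of distinct points $z_1,\dots,z_s$ for which there are labels $y_1,\dots,y_s$ such that $(\mathbb I[h(z_i)\ne y_i])_{i\le s}$ takes all $2^s$ values as $h$ ranges over $\mathcal H$.

We use three textbook facts.

**Fact 3.1 (Rademacher bound [13, Theorem 3.3]).** *Let $\mathcal G$ be a class of $[0,1]$-valued functions, let $S=(w_1,\dots,w_n)$ be i.i.d., and put $\mathcal G(S)=\{(g(w_i))_{i\le n}:g\in\mathcal G\}$. With probability at least $1-\delta$,*
$$
\sup_{g\in\mathcal G}\Big|\mathbb Eg-\frac1n\sum_{i=1}^n g(w_i)\Big|
\le\frac2n\,\mathbb E_S R(\mathcal G(S))+\sqrt{\frac{\log(2/\delta)}{2n}} .
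$$

This is the usual one-sided statement, applied to $\mathcal G$ and to $1-\mathcal G$.

**Fact 3.2 (Massart [13, Theorem 3.7]).** *For a finite nonempty $V\subseteq\mathbb R^m$, we have $R(V)\le\max_{v\in V}\|v\|_2\sqrt{2\log|V|}$.*

**Fact 3.3 (Sauer–Shelah [13, Corollary 3.18]).** *If $s\ge d\ge1$, a class of VC dimension at most $d$ realizes at most $(es/d)^d$ patterns on any list of $s$ points.*

## 4 Generalization Bound for Classification

**Theorem 4.1 (Generalization bound for binary classification).** *Let $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$ have VC dimension at most $d$, for an integer $d\ge1$. With probability at least $1-\delta$, every $\tilde h\in\Delta(\mathcal H)$ satisfies*
$$
\big|\operatorname{Risk}(\tilde h)-\widehat{\operatorname{Risk}}(\tilde h)\big|
\le 34\sqrt{\frac{kd}{n}}+\sqrt{\frac{\log(2/\delta)}{2n}} .
$$
*In particular, the deviation is at most $\epsilon$ once $n\ge\frac1{\epsilon^2}\big(2312\,kd+\log\frac2\delta\big)$.*

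The first lemma removes the maximum.

**Lemma 4.2.** *For every nonempty bounded $A\subseteq\mathbb R^{n\times k}$, we have $R(\max(A))\le R(A)$.*

**Proof.** Let all $\sigma_i$ and $\sigma_{ij}$ be independent uniform signs. We claim that for every row $i$ and every bounded $u:A\to\mathbb R$,
$$
\mathbb E\sup_{a\in A}\Big[u(a)+\sigma_i\max_j a_{ij}\Big]
\le
\mathbb E\sup_{a\in A}\Big[u(a)+\sum_j\sigma_{ij}a_{ij}\Big].
\tag{1}
$$
Fix $a,b\in A$, and let $j^*$ maximize $a_{ij}$. Bound the supremum on the right from below by choosing $a$ when $\sigma_{ij^*}=1$, and $b$ when $\sigma_{ij^*}=-1$. The other signs are independent of this choice, so their terms have mean zero. The right side of (1) is therefore at least
$$
\frac{u(a)+a_{ij^*}}2+\frac{u(b)-b_{ij^*}}2
\ \ge\
\frac{u(a)+\max_j a_{ij}}2+\frac{u(b)-\max_j b_{ij}}2 .
$$
The supremum of the last expression over $a$ and $b$ is the left side of (1), which proves the claim.

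Apply (1) for $i=1,\dots,n$ in turn, conditioning on the signs of the other rows and taking
$$
u(a)=\sum_{i'<i}\sum_j\sigma_{i'j}a_{i'j}+\sum_{i'>i}\sigma_{i'}\max_j a_{i'j}.
$$
These $n$ inequalities lead from $R(\max(A))$ to $R(A)$. ∎

The second lemma is the classical bound for VC classes, in which neither mixtures nor corruptions appear. It is quoted in [3]; we prove it for completeness.

**Lemma 4.3.** *If a nonempty $A\subseteq\{0,1\}^m$ has VC dimension at most $d$, for an integer $d\ge1$, then $R(A)\le17\sqrt{dm}$.*

**Proof.** For $t\ge0$, put $N_t=(e4^t)^d$, and let $r_t$ be the maximum of $R(B)$ over nonempty $B\subseteq A$ with $|B|\le N_t$. Then $r_t=R(A)$ for large $t$, and $r_0\le\sqrt{2dm}$ by Fact 3.2.

Take a nonempty $B\subseteq A$ with $|B|\le N:=N_{t+1}$, and draw $s=4^td$ coordinates independently and uniformly. Two vectors at Hamming distance more than $q:=2m\log(N)/s$ agree on all the drawn coordinates with probability at most $e^{-sq/m}=N^{-2}$. There are fewer than $N^2$ pairs in $B$, so we can fix a draw on which no such pair agrees.

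For each pattern that $B$ realizes on the drawn coordinates, keep one representative in $B$. By Fact 3.3, the set $B'$ of representatives has size at most $N_t$. Subtracting from each member of $B$ its representative gives a set $V$ of at most $N$ vectors, each of norm at most $\sqrt q$. Since $B\subseteq B'+V$, Fact 3.2 yields $R(B)\le r_t+\sqrt{2q\log N}$. Hence
$$
r_{t+1}-r_t\le2\sqrt{m/s}\,\log N=2^{1-t}\big(1+(t+1)\log4\big)\sqrt{dm}.
$$
Summing over $t\ge0$ gives $R(A)\le(\sqrt2+4+8\log4)\sqrt{dm}\le17\sqrt{dm}$. ∎

**Proof of Theorem 4.1.** Fix a sample $S$. The set $A_S$ is the restriction of $\mathcal H$ to the $nk$ points $z_{ij}$, with the bits flipped in the rows where $y_i=1$. Repeating or flipping coordinates does not increase the VC dimension, so $\operatorname{VC}(A_S)\le d$. By Lemmas 4.2 and 4.3,
$$
R\big(\max(\operatorname{conv}(A_S))\big)\ \le\ R(\operatorname{conv}(A_S))\ =\ R(A_S)\ \le\ 17\sqrt{dnk}.
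\tag{2}
$$
Fact 3.1, applied to $\mathcal G=\{g_{\tilde h}:\tilde h\in\Delta(\mathcal H)\}$, gives the deviation bound. The sample size follows from $(a+b)^2\le2a^2+2b^2$. ∎

**Remark.** Theorem 4.1 implies [3, Theorem 5.1] for every $\alpha>0$, since $\log^{3/2+\alpha}(kd)\ge(\log2)^{3/2+\alpha}$ when $kd\ge2$. In the degenerate case $kd\le1$, the first term of that bound is read, as usual, as a constant.

### 4.1 Multiclass Classification

**Theorem 4.4 (Generalization bound for multiclass classification).** *The conclusions of Theorem 4.1 hold for any label set $\mathcal Y$ and any $\mathcal H\subseteq\mathcal Y^{\mathcal Z}$ with $d_G(\mathcal H)\le d$.*

**Proof.** It suffices to check that $\operatorname{VC}(A_S)\le d$, since (2) then applies unchanged. Consider two entries $(i,j)$ and $(i',j')$ with $z_{ij}=z_{i'j'}$. If $y_i=y_{i'}$, they are equal in every matrix of $A_S$. Otherwise, they are never both zero. So the entries of a set shattered by $A_S$ have distinct points $z_{ij}$. With the labels $y_i$, these points meet the definition of the graph dimension, and there are at most $d$ of them. ∎

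## 5 Generalization Bound for Regression

Lemma 4.2 also applies to real-valued losses. Let $\mathcal H\subseteq[0,1]^{\mathcal Z}$ and $\ell(h(z),y)=|h(z)-y|^p$ with $p\in\{1,2\}$. As in [3], assume that $|h(z)-y|\le1$.

Recall that $\operatorname{fat}_\gamma(\mathcal H)$ is the largest $s$ for which there are points $z_1,\dots,z_s$ and reals $\theta_1,\dots,\theta_s$ with the following property: for each $b\in\{-1,1\}^s$, some $h\in\mathcal H$ satisfies $b_i(h(z_i)-\theta_i)\ge\gamma$ for all $i$. Below, $C$ and $c$ are positive universal constants whose values may change.

**Theorem 5.1 (Generalization bound for regression).** *With probability at least $1-\delta$, every $\tilde h\in\Delta(\mathcal H)$ satisfies*
$$
\big|\operatorname{Risk}(\tilde h)-\widehat{\operatorname{Risk}}(\tilde h)\big|
\le C\sqrt k\inf_{0<\beta<1}\left\{\beta+\frac1{\sqrt n}\int_\beta^1\sqrt{\operatorname{fat}_{c\gamma}(\mathcal H)\log\frac2\gamma}\;d\gamma\right\}+\sqrt{\frac{\log(2/\delta)}{2n}} .
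$$

In place of Lemma 4.3 we use two published estimates, which are needed only in this section. For a nonempty $B\subseteq[0,1]^m$, let $M(B,\gamma)$ be the largest size of a subset of $B$ whose pairwise Euclidean distances exceed $\gamma\sqrt m$. Dudley's inequality ([5]; see [18, Theorem 8.1.3]) gives
$$
R(B)\le C\sqrt m\int_0^1\sqrt{\log M(B,\gamma)}\;d\gamma .
\tag{3}
$$
If $B$ is the restriction of $\mathcal H$ to a list of $m$ points, Mendelson and Vershynin [12, Theorem 1] show that
$$
\log M(B,\gamma)\le C\operatorname{fat}_{c\gamma}(\mathcal H)\log(2/\gamma),\qquad 0<\gamma<1.
\tag{4}
$$

**Proof of Theorem 5.1.** Fix a sample $S$ and $\beta<1/2$; for larger $\beta$ the bound is trivial. The loss is $2$-Lipschitz in $h(z)$, so (4) also holds for $A_S$ and its subsets, with different constants.

Let $B$ be a maximal subset of $A_S$ whose pairwise distances exceed $2\beta\sqrt{nk}$. By maximality and convexity of the norm, every $a\in\operatorname{conv}(A_S)$ is within distance $2\beta\sqrt{nk}$ of some $b\in\operatorname{conv}(B)$. For such a pair, the Cauchy–Schwarz inequality gives
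$$
\sum_i\big|\max_j a_{ij}-\max_j b_{ij}\big|\le\sqrt n\,\|a-b\|_2\le2\beta n\sqrt k .
$$
Applying Lemma 4.2 to $\operatorname{conv}(B)$, we get
$$
R\big(\max(\operatorname{conv}(A_S))\big)\le2\beta n\sqrt k+R(B).
$$
Since $M(B,\gamma)=|B|$ for all $\gamma\le2\beta$, the integral in (3) is at most twice its part over $[\beta,1]$. Thus (3) and (4) give
$$
R(B)\le C\sqrt{nk}\int_\beta^1\sqrt{\operatorname{fat}_{c\gamma}(\mathcal H)\log(2/\gamma)}\;d\gamma .
$$
Take the infimum over $\beta$ and apply Fact 3.1. ∎
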